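# Provable Gains and Limits of Time-Dependent Condition Encoders in Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer learning theory of conditional diffusion models compresses the condition into a single embedding, which the score network receives at every noise level. We ask what changes when the embedding may depend on the noise level. A static $b$-bit encoder lowers the likelihood-weighted score matching loss by at most $b$ bits. For data in $\mathbb R^d$ and a log signal-to-noise range of length $\Lambda$, we show that a time-dependent $b$-bit encoder lowers it by at most $3\Lambda\sqrt{bd}$ bits. Nearly lossless encoders attain this bound up to a constant factor when $d^{\Omega(1)}\le b\le d$, and up to a factor $d^{o(1)}$ for every $b\le d$. In particular, one bit per noise level can control $d^{1/2-o(1)}$ attributes of one sample. We also determine the worst-case cost of making an encoder of small error $\varepsilon$ static, simultaneously for a distribution of tasks: it is $\Theta(b\Lambda\sqrt{d/\log(1/\varepsilon)})$ bits.

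## 1 Introduction

A conditional diffusion model (CDM) has two parts, an encoder $h$ for the condition $y$ and a score network $f$. Cheng, Xie, Zhang and Zhang (2025) analyze transfer learning for the architecture $f(x_t,h(y),t)$. Their encoder is shared by all tasks, and the size of its output enters the exponent of their fine-tuning rate. It therefore matters how small this output can be.

In that architecture the score network knows the time $t$ and the encoder does not. Some systems do use a time-dependent encoder $h(y,t)$ (Alaluf et al., 2023; Mittal et al., 2023; Hu et al., 2024). Under the exact sufficiency assumed by Cheng et al., this gains nothing. If $h(\cdot,t)$ determines the conditional score at a single time, then it determines the noisy conditional density, and hence the conditional law by deconvolution. But deconvolution is unstable, and a learned encoder is never exact. This leads to our question:

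*How much more of the condition can a time-dependent encoder deliver than a static encoder of the same size?*

We measure size in bits and quality by the representation error of Cheng et al. Table 1 shows the answer.

| Encoder with $b$ bits | Largest reduction of the loss | Size of a static replacement |
|---|---|---|
| Static, $h(y)$ | at most $b$ | $b$ |
| Time-dependent, $h(y,t)$ | $\Lambda\sqrt{bd}$, up to $d^{o(1)}$ | $\Theta\big(b\Lambda\sqrt{d/\log(1/\varepsilon)}\big)$ |

*Table 1: The two laws. The factor $d^{o(1)}$ is a constant when $b\ge d^{\Omega(1)}$.*

Our contributions are the following.

- In Section 3, we prove the square-root law (Theorems 3.1 and 3.2). The main difficulty is to attain it. For $b=1$, giving each attribute its own block of coordinates yields about $d^{1/3}$ attributes. A recursive splitting construction (Lemma 3.3) raises the exponent to $2/5$, then $3/7$, and so on towards $1/2$.
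- In Section 4, we find the cost of making an encoder static, with no logarithmic gap (Theorems 4.1 and 4.2). The conversion keeps a shared encoder shared.

### 1.1 Related Works

**Condition Encoders.** Cheng et al. (2025) and Oko et al. (2025) give guarantees for CDMs with static encoders, the latter through approximate sufficiency. Score matching is tied to mutual information by the I-MMSE identity (Guo et al., 2005), which Kong et al. (2023) applied to diffusion models. We know of no earlier characterization of what a time-dependent encoder of given size can convey.

**Noise Levels and Critical Windows.** Features of a sample are often decided in short time windows (Li and Chen, 2024; Biroli et al., 2024). The closest technical work is that of Xun and Price (2026). They use one random code, with one window of width about $d^{-1/2}$, to show that samplers with a polynomial query budget need $\widetilde\Omega(\sqrt d)$ noise levels. A matching sampler appears in arXiv:2612.27482; see also arXiv:2612.31494. These results make the exponent in Theorem 4.1 expected. They do not say how many windows a single sample can pass through, or how the answer depends on $b$.

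**Layered Secrecy and Polarization.** Our construction is a finite-length code with layered decoding and layered secrecy. Zou et al. (2015) study such codes with a fixed number of layers, whereas we need nearly $\sqrt d$ layers. We use the standard random hashing arguments of Slepian and Wolf (1973) and Bennett et al. (1995), and we fix public hash values as in Yassaee et al. (2014). The recursion is inspired by polar wiretap codes (Mahdavifar and Vardy, 2011) and by polarization with large random kernels (Guruswami et al., 2020).

## 2 Preliminaries and Problem Setup

**Notations.** Entropy $H$, mutual information $I$ and $\log$ are in base two. The letters $c,C$ denote positive absolute constants that may change from line to line. We abbreviate $(U_1,\dots,U_{i-1})$ by $U_{<i}$.

### 2.1 Conditional Diffusion Models

A task $\mathbb P$ is a joint law of data $X\in\mathbb R^d$ and a condition $Y$, with $\mathbb E\|X\|^2<\infty$. The Ornstein–Uhlenbeck forward process has marginals $X_t=\alpha_tX+\sigma_tZ$, where $\alpha_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $Z\sim\mathcal N(0,I_d)$. We index it by the *level* $u=\ln(\alpha_t^2/\sigma_t^2)$ and write
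$$O_u=X_t/\sigma_t=e^{u/2}X+Z .$$
For $v<u$, the chain $Y\to X\to O_u\to O_v$ is Markov.

Observing $e^{a/2}X$ at level $u$ is the same as observing $X$ at level $u+a$. After rescaling the data, we may therefore identify the training interval $[T_0,T]$ with the levels $[0,\Lambda]$, where $\Lambda=\ln\frac{e^{2T}-1}{e^{2T_0}-1}$. We assume $\Lambda\ge6$.

### 2.2 Time-Dependent Encoders

A *$b$-bit encoder* is a measurable map $h(y,t)\in\{0,1\}^b$. It is *static* if it does not depend on $t$. Its *error* and *gain* are
$$\mathcal E(\mathbb P,h)=\frac1{\ln2}\inf_f\int_{T_0}^T\mathbb E\big\|f(X_t,h(Y,t),t)-\nabla\log_e p_t(X_t|Y)\big\|^2dt,$$
$$\mathcal G(\mathbb P,h)=\mathcal E(\mathbb P,\mathrm{const})-\mathcal E(\mathbb P,h).$$
The infimum is over measurable $f$. Thus $\mathcal E$ is $(T-T_0)/\ln 2$ times the representation error $\mathcal L(\mathbb P,h)$ of Cheng et al., with an unrestricted score network. The gain is the amount by which the encoder lowers the optimal score matching loss.

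Bits and output dimension are comparable. Suppose $h$ takes values in $[0,1]^{d_y}$ and $f$ is $\gamma$-Lipschitz in the embedding for the $\ell_\infty$ norm. Rounding $h$ to $pd_y$ bits then raises the square root of the loss by at most $\gamma2^{-p}\sqrt{T/\ln2}$.

For a function $W$ of $Y$, define
$$m_u(W)=\frac{1}{2\ln2}\,\mathbb E\|Z-\mathbb E[Z|O_u,W]\|^2=\frac{e^u}{2\ln2}\,\mathbb E\|X-\mathbb E[X|O_u,W]\|^2 .$$
Write $m_u$ when $W$ is constant. Then $0\le m_u(Y)\le m_u(W)\le m_u\le d$, and $e^{-u}m_u(W)$ is nonincreasing in $u$.

Let $W_u$ be the output of the encoder at level $u$. The true score is $-\mathbb E[Z|X_t,Y]/\sigma_t$, and $|du|=2\,dt/\sigma_t^2$. Orthogonal projection therefore gives
$$\mathcal E=\int_0^\Lambda[m_u(W_u)-m_u(Y)]\,du,\qquad \mathcal G=\int_0^\Lambda[m_u-m_u(W_u)]\,du. \tag{2.1}$$

The I-MMSE theorem (Guo et al., 2005), applied conditionally on $W$, states that $\frac{d}{du}I(X;O_u|W)=m_u(W)$ when $X$ has a finite second moment. By the chain rule, for $v<u$,
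$$\int_v^u[m_a-m_a(W)]\,da=I(W;O_u)-I(W;O_v), \tag{2.2}$$
$$\int_v^u[m_a(W)-m_a(Y)]\,da=I(Y;O_u|W)-I(Y;O_v|W). \tag{2.3}$$
In particular, **a static $b$-bit encoder has gain at most $b$.**

## 3 The Gain of a Time-Dependent Encoder

### 3.1 A Square-Root Law

An encoder may change its output arbitrarily often, so its whole trajectory can carry any number of bits. Its gain is bounded nonetheless.

**Theorem 3.1 (Upper bound).** *For every task and every $b$-bit encoder with $1\le b\le d$,*
$$\mathcal G(\mathbb P,h)\le3\Lambda\sqrt{bd}.$$

The bound is essentially attained, even by encoders that lose almost nothing.

**Theorem 3.2 (Attainment).** *Fix $A\ge1$ and $\theta\in(0,1]$. Let $d$ be sufficiently large, $6\le\Lambda\le d$ and $1\le b\le d$. There are a task and a $b$-bit encoder with $\mathcal E(\mathbb P,h)\le d^{-A}$ and*
$$\mathcal G(\mathbb P,h)\ge\Lambda\sqrt{bd}\,\exp\big(-C\sqrt{\log d\,\log\log d}\big).$$
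*If $b\ge d^\theta$, the gain is at least $c\,16^{-1/\theta}\Lambda\sqrt{bd}$.*

Both proofs are in Appendix A. On the task of Theorem 3.2, a static $B$-bit encoder has error at least $\mathcal G(\mathbb P,h)-B$. So one time-dependent bit can do the work of $\Lambda d^{1/2-o(1)}$ static bits.

### 3.2 Splitting Critical Windows

We build data whose attributes become visible in a prescribed order, each group within its own window. The encoder then needs to send only the current group. Earlier groups can be read from the noisy sample, and later groups do not yet affect it.

**Definition 3.1 (Ladder).** A *$(d,J,b,w,\eta)$-ladder* is a finitely valued $X\in\mathbb R^d$, jointly distributed with bits $U_1,\dots,U_{Jb}$, such that the functions $e_i(u)=H(U_i|O_u,U_{<i})$ satisfy
$$e_i((j-1)w)-e_i(jw)\ge1-\eta\qquad\text{for all } i,\text{ where }j=\lceil i/b\rceil .$$
The $b$ bits with a given $j$ form the $j$-th *rung*.

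**Lemma 3.3 (Splitting).** *Suppose a $(d,J,s,w,\frac12)$-ladder exists. Let $0<\eta\le\frac12$, and let $s'$ be an integer with $s'\ge Cs\log(2Js'/\eta)$. Then a $(16ss'd,\ Js,\ b,\ w/s,\ \eta)$-ladder exists for every $1\le b\le s'$.*

The proof is in Appendix A.3. We know nothing about when, inside its window, each bit of a rung becomes visible. The proof handles this by taking many copies with staggered amplitudes. The total entropy of each bit across the copies then drops in *every* subwindow, so we may assign the subwindows to the $s$ bits in increasing order. Hashing turns each drop into a new rung.

With $b=s'$, a split costs only a factor $16$ in the ratio $J^2b/d$. Ignoring logarithms, $k$ splits produce $s^k$ rungs in dimension $s^{2k+1}$.

**Counting Critical Windows.** Consider binary attributes with non-overlapping windows in $[0,\Lambda]$. Suppose the entropy of each attribute given $O_u$ falls by at least $1-d^{-A}$ across its window. The encoder that sends each attribute during its window has gain at least the sum of these drops, by (2.2). Theorem 3.1 therefore allows $O(\Lambda\sqrt d)$ such attributes, and Appendix A.4 with $b=1$ constructs $\Lambda d^{1/2-o(1)}$ of them.

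## 4 From Time-Dependent to Static Shared Representations

We now convert a time-dependent encoder into a static one by recording its output at finitely many times. Let $\mathbb P_{\rm meta}$ be any distribution over tasks. Throughout this section,
$$e^{-cd}\le\varepsilon\le(\Lambda d)^{-C},$$
with $c$ small enough and $C$ large enough.

**Theorem 4.1 (Conversion).** *Suppose $\mathbb E_{\mathbb P\sim\mathbb P_{\rm meta}}\mathcal E(\mathbb P,h)\le\varepsilon$. There are $J\le C\Lambda\sqrt{d/\log(1/\varepsilon)}$ times $t_j$ such that the static encoder $g(y)=(h(y,t_j))_{j\le J}$ satisfies*
$$\mathbb E_{\mathbb P\sim\mathbb P_{\rm meta}}\mathcal E(\mathbb P,g)\le\varepsilon^{1/4}.$$

No other way of building $g$ saves more than a constant factor in the worst case.

**Theorem 4.2 (Optimality).** *For every $b\ge1$, some task has a $b$-bit encoder with error at most $\varepsilon$, while every static encoder with at most $cb\Lambda\sqrt{d/\log(1/\varepsilon)}$ bits has error at least $1/3$.*

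The proofs are in Appendix B.

**Comparing the Two Laws.** The gain grows as $\sqrt b$, but the static size grows as $b$. The gain counts the information used by one sample. A static encoder must store whatever any sample might use, and in Theorem 4.2 different samples consult different parts of the condition.

**Relation to Cheng et al. (2025).** Our upper bounds require no regularity. Our examples are finitely valued, but they can be made to satisfy the sub-Gaussian and Lipschitz score assumptions of that paper, with constants depending on the example.

To do so, spread each label $Y$ smoothly over its own small ball in the condition cube. Perturb the conditional weights of the atoms of $X$ to be positive, interpolate them smoothly between the balls, and add a small Gaussian to $X$. The joint law of the label and $O_u$ changes arbitrarily little in total variation, uniformly for $u\le\Lambda$. Since the label takes finitely many values, the right side of (2.3) changes arbitrarily little, uniformly in $W$.

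## 5 Conclusion and Discussion

Letting the encoder see the time multiplies its largest possible gain by about $\Lambda\sqrt{d/b}$. It can shrink a nearly sufficient shared representation by a factor of order $\Lambda\sqrt{d/\log(1/\varepsilon)}$, and by no more. Neither effect is visible under exact sufficiency.

Two limitations remain. For $b=d^{o(1)}$, Theorems 3.1 and 3.2 differ by a subpolynomial factor, and we do not know whether it can be made polylogarithmic. The results also concern the worst case over tasks, with unrestricted score networks. They do not bound the network size or the sample size needed to realize the gain.

## Appendix A Proofs in Section 3

We often use the following consequence of the Markov property. If $(X,V,V')$ is independent of the noise, then $H(V|O_u,V')$ is nonincreasing in $u$.

### A.1 Proof of Theorem 3.1

Let $w=\sqrt{b/d}\le1$. Fix $u$ and hold the embedding at $W_u$ while the level rises to $u+w$. By (2.2) and the bound $m_v(W_u)\le e^{v-u}m_u(W_u)$,
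$$b\ge\int_u^{u+w}[m_v-m_v(W_u)]\,dv\ge\int_u^{u+w}m_v\,dv-(e^w-1)\,m_u(W_u).$$
Since $e^w-1\le w+w^2$ and $m_u(W_u)\le d$,
$$m_u(W_u)\ge\frac1w\int_u^{u+w}m_v\,dv-\frac bw-wd .$$
Integrate over $u\in[0,\Lambda]$. The first term on the right contributes at least $\int_w^\Lambda m_v\,dv\ge\int_0^\Lambda m_v\,dv-wd$. Hence (2.1) gives
$$\mathcal G\le wd+\Lambda(b/w+wd)=(2\Lambda+1)\sqrt{bd}.\qquad\square$$

### A.2 Auxiliary Lemmas

The first lemma is a standard hashing estimate, proved here in the form we need.

**Lemma A.1 (Hashing).** *Let $(V^a,S^a)$, $a\le n$, be independent pairs with $V^a\in\{0,1\}$, and put $\mu=H(V|S)$. Let $G\in\mathbb F_2^{r\times n}$ be an independent uniform matrix. If $1\le q\le n$ and $|r-\mu|\ge q$, then*
$$H(GV|S,G)\ge\min\{r,\mu\}-Cne^{-cq^2/n}.$$

*Proof.* Let $\iota=-\log p(V|S)$, so that $\mathbb E\iota=\mu$. Two distinct vectors have the same image under $G$ with probability $2^{-r}$. Jensen's inequality in $G$ gives
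$$H(GV|S,G)=-\mathbb E\log\sum_vp(v|S)\mathbf 1\{Gv=GV\}\ge-\mathbb E\log(2^{-\iota}+2^{-r}).$$
The right side is at least $\min\{r,\mu\}-\mathbb E\log(1+2^{\pm(\iota-\mu)-q})$, where the sign is that of $r-\mu$.

The variable $\iota$ is a sum of $n$ independent nonnegative terms, each exceeding $x$ with probability at most $2^{1-x}$. Hence $\mathbb E2^{\pm\lambda(\iota-\mu)}\le2^{C_0\lambda^2n}$ for $0<\lambda\le\frac12$ and an absolute $C_0\ge1$. Using $\ln(1+z)\le z^\lambda/\lambda$, the deficit is at most $2^{C_0\lambda^2n-\lambda q}/(\lambda\ln2)$. Take $\lambda=q/(2C_0n)$. $\square$

**Lemma A.2 (Extraction).** *Let $(X^a,V_1^a,\dots,V_J^a)$, $a\le n$, be independent and finitely valued, with each $V_i^a$ a bit. Put $X=(X^a)_a\in\mathbb R^{D}$, $V_i=(V_i^a)_a$ and $E_i(u)=H(V_i|O_u,V_{<i})$. Suppose that, for an integer $q\ge1$,*
$$E_i((i-1)w)-E_i(iw)\ge4q\qquad(1\le i\le J).$$
*Then a $(D,J,b,w,\,CJ^2n^2e^{-cq^2/n})$-ladder exists for every $1\le b\le q$.*

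*Proof.* Note that $4q\le n$. Set $r_i=\lceil E_i(iw)\rceil+q$, so that $r_i+b\le E_i((i-1)w)-q$. Apply to each $V_i$ its own uniform matrix with $r_i+b$ rows. Call the first $r_i$ output bits $F_i$ and the last $b$ bits $Y_i$. Let $G$ denote all the matrices, and let $F=(F_i)_i$.

Two applications of Lemma A.1 give, with $\delta=Cne^{-cq^2/n}$,
$$H(V_i|O_{iw},V_{<i},F_i,G)\le\delta, \tag{A.1}$$
$$H(F_i,Y_i|O_{(i-1)w},V_{<i},G)\ge r_i+b-\delta. \tag{A.2}$$

**Step 1: rung $i$ is visible at level $iw$.** The chain rule, monotonicity in the level and (A.1) give
$$H(Y_i|O_{iw},F,G)\le\sum_{k\le i}H(V_k|O_{iw},V_{<k},F_k,G)\le J\delta .$$

**Step 2: rung $i$ is hidden at level $(i-1)w$.** The pair $(F_{<k},Y_{<k})$ is a function of $(V_{<k},G)$. So the chain rule, monotonicity and (A.2) give
$$H(F_{\ge i},Y_{\ge i}|O_{(i-1)w},V_{<i},G)\ge\sum_{k\ge i}H(F_k,Y_k|O_{(k-1)w},V_{<k},G)\ge\sum_{k\ge i}(r_k+b)-J\delta .$$
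Subtract the conditional entropy of $F_{\ge i}$, which is at most $\sum_{k\ge i}r_k$. Then replace $V_{<i}$ in the conditioning by $(F_{<i},Y_{<i})$, which cannot lower entropy. This yields
$$H(Y_{\ge i}|O_{(i-1)w},Y_{<i},F,G)\ge(J-i+1)b-J\delta .$$
Expand the left side bit by bit. Each term is at most $1$, so each is at least $1-J\delta$.

**Step 3: fix $(F,G)$.** Conditionally on a value of $(F,G)$, the noise is still independent of $(X,Y_1,\dots,Y_J)$. For each of the $Jb$ bits, define its defect as $1$ minus the entropy drop in Definition 3.1. Defects are nonnegative, and Steps 1 and 2 bound the mean of each by $2J\delta$. Some value of $(F,G)$ therefore makes their sum at most $2J^2b\delta$. The conditional law at this value is the required ladder. $\square$

**Lemma A.3 (Initial ladder).** *With $w_0=2\ln16<6$, an $(s,J,s,w_0,\frac12)$-ladder exists for all $s,J\ge1$.*

*Proof.* For $s=1$, let $X=\sum_{j\le J}4^{1-2j}\xi_j$, where the $\xi_j$ are independent fair signs and serve as the bits. Given $\xi_{<j}$, subtract their contribution from the observation.

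At level $(j-1)w_0$, the remaining signal has magnitude at most $4/15$. It conveys at most $\frac12\log(1+(4/15)^2)<0.1$ bits about $\xi_j$. At level $jw_0$, the signal is within $4/15$ of $4\xi_j$. The sign of the observation then differs from $\xi_j$ with probability below $10^{-3}$, so the conditional entropy is below $0.1$ by Fano's inequality.

For general $s$, take $s$ independent coordinates and let rung $j$ consist of their $j$-th signs. $\square$

### A.3 Proof of Lemma 3.3

Let $w'=w/s$. For each $k\in\{-s,\dots,s-1\}$, take $8s'$ independent copies of the given ladder and multiply their data by $e^{kw'/2}$. There are $n=16ss'$ copies in total. For $i\le Js$, let $V_i$ collect bit $i$ of every copy. By independence,
$$E_i(u)=H(V_i|O_u,V_{<i})=8s'\sum_{k=-s}^{s-1}e_i(u+kw').$$
The drop across the $i$-th short window telescopes:
$$E_i((i-1)w')-E_i(iw')=8s'\big[e_i((i-1-s)w')-e_i((i-1+s)w')\big].$$
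With $j=\lceil i/s\rceil$, we have $(i-1-s)w'\le(j-1)w$ and $(i-1+s)w'\ge jw$. Since $e_i$ is nonincreasing, the drop is at least $4s'$.

Lemma A.2 with $q=s'$ now gives a ladder with $Js$ rungs and error at most $C(Js)^2n^2e^{-cs'/s}$. This is at most $\eta$ under the stated condition on $s'$. $\square$

### A.4 Proof of Theorem 3.2

**Step 1: from a ladder to an encoder.** Take a ladder with $J$ rungs $Y_1,\dots,Y_J$ of $b'\le b$ bits each, error $\eta$, and $Jw\le\Lambda$. Let the condition $Y$ consist of all $N=Jb'$ bits. Put $W_u=Y_j$ on $[(j-1)w,jw)$, and let $W_u$ be constant afterwards. The chain rule gives
$$H(Y_j|O_{(j-1)w})\ge b'(1-\eta),\qquad H(Y_j|O_{jw})\le\sum_{i\le jb'}e_i(jw)\le N\eta .$$
By (2.1) and (2.2), and because $\mathcal E(\mathbb P,\mathrm{const})\le H(Y)\le N$,
$$\mathcal G\ge N-2JN\eta,\qquad\mathcal E\le2JN\eta. \tag{A.3}$$

**Step 2: iterating the split.** Set $\eta=d^{-A-6}$. Choose a power of two $L\asymp A\log d$ such that Lemma 3.3 applies whenever $Ls\le s'\le d$ and $J\le d^2$. Let $b_*$ be the least power of two with $\log b_*\ge2\sqrt{\log d\,\log L}$.

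Consider any power of two $\beta\in[b_*,d/16]$, and put
$$\kappa=\frac{\log d}{\log\beta},\qquad \tau_i=\frac\beta{L^i},\qquad D_k=16^k\beta\,(\tau_1\cdots\tau_{k-1})^2 .$$
For $i\le2\kappa$, the choice of $b_*$ ensures that $\tau_i$ is an integer and at least $\sqrt\beta$. Thus $D_1\le d<D_{\lceil\kappa\rceil}$, and some $1\le k<\kappa$ satisfies $D_k\le d<16\tau_k^2D_k$. Set $s_0=\lceil\frac14\sqrt{d/D_k}\rceil$. Then $s_0\le\tau_k$ and $s_0^2D_k\le d$.

Start from Lemma A.3 with $s=s_0$ and $J_0=\lfloor\Lambda/w_0\rfloor\ge\Lambda/12$ rungs. Apply Lemma 3.3 successively with $s'=\tau_{k-1},\dots,\tau_1,\tau_0$. Keep all $s'$ bits per rung, except in the last step, where we may keep any $b'\le\beta$.

The final dimension is $s_0^2D_k$, which we pad to $d$ with zeros. The total width is still $J_0w_0\le\Lambda$. The number of rungs is
$$J=J_0s_0\tau_1\cdots\tau_{k-1}\ge\frac{\Lambda}{48}\,4^{-\kappa}\sqrt{d/\beta}. \tag{A.4}$$
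Also $J\le\Lambda\sqrt d\le d^2$ and $N\le d^3$. So every split was admissible, and (A.3) gives $\mathcal E\le d^{-A}$ and $\mathcal G\ge N/2$.

**Step 3: choosing $\beta$.** If $b\ge16b_*$, let $b'=\beta$ be the largest power of two not exceeding $b/16$. Then (A.4) gives $\mathcal G\ge c\,4^{-\kappa}\Lambda\sqrt{bd}$. When $b\ge d^\theta$ and $d$ is large, this case applies and $\kappa\le2/\theta$, which proves the second claim.

If $b<16b_*$, take $\beta=b_*$ and $b'=1$. Then $\mathcal G\ge c\,4^{-\kappa}\Lambda\sqrt{bd}/b_*$.

In both cases $\kappa\le\sqrt{\log d}$ and $\log b_*\le C\sqrt{\log d\,\log\log d}$, which proves the first claim. $\square$

## Appendix B Proofs in Section 4

Write $\ell=\ln(1/\varepsilon)$.

### B.1 Proof of Theorem 4.1

We first show that accuracy at one level controls the error on a whole window of noisier levels.

**Lemma B.1.** *If $W$ is a function of $Y$ and $0\le u-v\le\frac12$, then*
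$$I(Y;O_u|W)-I(Y;O_v|W)\le2e^{d(u-v)^2}\sqrt{m_u(W)-m_u(Y)} .$$

*Proof.* Let $p$ denote the conditional densities of $O_u$, and set $\psi(o)=\ln\frac{p(o|Y)}{p(o|W)}$. Then $\mathbb E\psi(O_u)=I(Y;O_u|W)\ln2$.

Put $\rho=e^{u-v}$. The variable $O'=e^{u/2}X+\sqrt\rho\,Z$ is a rescaled observation at level $v$. For every fixed $o$ we have $\mathbb E[e^{\psi(o)}|W]=1$. The variational lower bound on mutual information (Barber and Agakov, 2003), which here is nonnegativity of relative entropy, gives $\mathbb E\psi(O')\le I(Y;O_v|W)\ln2$.

Condition on $(X,Y)$ and let $\phi(z)=\psi(e^{u/2}X+z)$. By Cauchy–Schwarz and the Gaussian Poincaré inequality,
$$\mathbb E_Z[\phi(Z)-\phi(\sqrt\rho Z)]\le\sqrt{\chi^2\operatorname{Var}_Z\phi(Z)}\le\sqrt{\chi^2\,\mathbb E_Z\|\nabla\phi(Z)\|^2},$$
where
$$\chi^2=\chi^2\big(\mathcal N(0,\rho I_d)\,\|\,\mathcal N(0,I_d)\big)=(1-(\rho-1)^2)^{-d/2}-1\le e^{2d(u-v)^2}.$$
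Finally, $\nabla\phi(Z)=\mathbb E[Z|O_u,W]-\mathbb E[Z|O_u,Y]$, whose mean square is $2\ln2\,[m_u(W)-m_u(Y)]$. Average over $(X,Y)$ and use $\sqrt{2/\ln2}\le2$. $\square$

Now let $r(u)=\mathbb E_{\mathbb P}[m_u(W_u)-m_u(Y)]$, so that $\int_0^\Lambda r\le\varepsilon$. Put $w=\sqrt{\ell/(24d)}\le\frac12$ and $\zeta=\varepsilon^{1/3}\le w$.

For $\xi\in[0,\zeta]$, consider the nonnegative points among $u_j=\Lambda-\xi-jw$, $j\ge0$. There are $J\le1+\Lambda/w$ of them. Averaging over $\xi$ shows that some choice has $\sum_jr(u_j)\le\varepsilon/\zeta$. Let $g(Y)=(W_{u_j})_j$, so that $m_{u_j}(g(Y))\le m_{u_j}(W_{u_j})$ in every task.

The levels $[\Lambda-\xi,\Lambda]$ contribute at most $d\zeta$ to the error of $g$. On each window $[\max\{0,u_j-w\},u_j]$, apply (2.3) and Lemma B.1. Jensen's inequality and Cauchy–Schwarz then give
$$\mathbb E_{\mathbb P}\mathcal E(\mathbb P,g)\le d\zeta+2e^{dw^2}\sqrt{J\varepsilon/\zeta}=d\,\varepsilon^{1/3}+2\sqrt J\,\varepsilon^{7/24}.$$
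This is at most $\varepsilon^{1/4}$, because $\varepsilon\le(\Lambda d)^{-C}$. $\square$

### B.2 Proof of Theorem 4.2

**Step 1: one bit with a narrow window.** Let $L=\lceil C\ell\rceil$ and $s=\lfloor\sqrt{(d-1)/(8L)}\rfloor\ge1$, and put $w=w_0/s$. In the one-bit ladder of Lemma A.3, the entropy drops by at least $1/(2s)$ on some interval of length $w$. Rescale the data so that this interval is $[0,w]$.

Apply Lemma A.2 to $n=8Ls^2\le d-1$ independent copies, with $J=1$ and $q=Ls$. We obtain $X^\circ\in\mathbb R^{d-1}$ and a bit $U$ for which $e(u)=H(U|O_u^\circ)$ satisfies
$$e(0)-e(w)\ge1-\eta,\qquad\eta\le Cd^2e^{-cL}\le\varepsilon/2 .$$

**Step 2: the task.** Let $J=\lfloor\Lambda/w\rfloor\ge c\Lambda\sqrt{d/\ell}$. The condition $Y$ consists of $N=Jb$ independent fair bits $Y_{k,i}$. Draw a uniform index $(\mathsf K,\mathsf I)$ and the pair $(X^\circ,U)$, independently of each other and of $Y$. Define
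$$R=(\mathsf K,\mathsf I,\,Y_{\mathsf K,\mathsf I}\oplus U),\qquad X=\big(M\cdot\mathrm{index}(R),\ e^{-(\mathsf K-1)w/2}X^\circ\big),$$
where $\mathrm{index}$ numbers the possible values of $R$.

As $M\to\infty$, we have $H(R|O_0)\to0$. Replacing $O_u$ by $(O_u,R)$ changes $I(Y;O_u|W)$ by at most $H(R|O_0)$, for every $u\ge0$ and every function $W$ of $Y$. We may therefore compute with $R$ revealed, and take $M$ large at the end. The index and $(X^\circ,U)$ are independent of $Y$, so
$$I(Y;O_u,R|W)=\frac1N\sum_{k,i}\Big[H\big(Y_{k,i}\oplus U\,\big|\,O^\circ_{u-(k-1)w},W\big)-e\big(u-(k-1)w\big)\Big]. \tag{B.1}$$

**Step 3: the time-dependent encoder.** On the window $[(j-1)w,jw)$, send $W=(Y_{j,i})_{i\le b}$. Extend the last window to $\Lambda$. The summand of (B.1) equals $0$ when $k=j$, and $1-e(u-(k-1)w)$ otherwise.

By (2.3), each pair $(k,i)$ thus contributes to the error only through the decrease of $e$ outside $[0,w]$. That decrease is at most $\eta$. For large $M$, the error is below $\varepsilon$.

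**Step 4: static encoders.** Let $W$ have $B$ bits. At $u=0$, each summand of (B.1) is at most $1-e(0)$. At $u=\Lambda$, conditioning further on $U$ shows that it is at least $H(Y_{k,i}|W)-e(w)$. By (2.3), the error with $R$ revealed is at least
$$\frac1N\sum_{k,i}H(Y_{k,i}|W)-\eta\ \ge\ \frac{H(Y|W)}N-\eta\ \ge\ 1-\frac BN-\eta .$$
For $B\le N/2$ and large $M$, the actual error therefore exceeds $1/3$. $\square$
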